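\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\LL}{\mathbb L}
\newcommand{\calL}{\mathcal L}
\newcommand{\calE}{\mathcal E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Quantitative Uniqueness, Fractional Regularity and Stability of
Optimal Transport on Wiener Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:}
{\small Let $(W,\mu,H)$ be an abstract Wiener space and let
$\rho,\nu\ll\mu$ be probabilities at finite Wasserstein distance $d_H$ for
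the Cameron-Martin norm. By a theorem of Feyel and \"Ust\"unel, there is a
unique optimal plan, it lies on the graph of a map $T$, and
$T=I_W+\nabla\phi$ with $\phi\in\DD_{2,1}$ when $\rho=\mu$. We strengthen
these conclusions. For every such pair we bound the mean square distance
between an arbitrary plan and the graph of $T$ in terms of the excess cost
$\eps$ of the plan. If $\rho=\mu$ and $d\nu/d\mu\in\LL\log^p\LL$, $p>1$, the
bound is of order $\eps^{\min(1/2,\,1-1/p)}$, the potential belongs to
$\DD_{2,p}$ as long as $p<3/2$, and the optimal map $T'$ towards any other
probability $\nu'$ close to $\nu$ satisfies
$$
\|T-T'\|_{L^2(\mu,H)}\le C\,d_H(\nu,\nu')^{\min(1/3,\,1-1/p)}\,.
$$
No smoothness, convexity or lower bound is required of the density, and the
constants are free of the dimension. All the exponents are optimal, and for
$p=1$ there is no uniform modulus of continuity.}

\section{Introduction}

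The search for the cheapest way of carrying one mass distribution onto
another began with Monge, and Kantorovitch turned it into a linear problem
over measures with prescribed marginals. For the quadratic cost on $\R^d$
and an absolutely continuous source, Brenier \cite{Br} and McCann \cite{Mc1}
showed that the solution is unique and is given by the gradient of a convex
function. Feyel and \"Ust\"unel \cite{FU} extended this theorem to an abstract
Wiener space $(W,\mu,H)$. Write $\Sigma(\rho,\nu)$ for the set of plans, that
is, of probabilities on $W\times W$ with marginals $\rho$ and $\nu$, and put
$$
J(\beta)=\int|x-y|_H^2\,d\beta(x,y)\,,\qquad
d_H^2(\rho,\nu)=\inf\{J(\beta):\beta\in\Sigma(\rho,\nu)\}\,.
$$
Theorem 6.1 of \cite{FU} implies that, if $\rho\ll\mu$ and
$d_H(\rho,\nu)<\infty$, exactly one plan $\ga$ attains the infimum, and that
$\ga=(I_W\times T)\rho$ for a map $T$. Theorem 4.1 of \cite{FU} adds that, for
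$\rho=\mu$ and $\nu=L\mu$, one has $T=I_W+\nabla\phi$ with a $1$-convex
$\phi\in\DD_{2,1}$.

These statements leave three questions open. How far from the graph of $T$
can a plan of almost minimal cost lie? Has $\phi$ more than one derivative?
How much does $T$ move when $\nu$ is perturbed? In this paper we answer them,
with the exact exponents when the source is the Wiener measure.

On $\R^d$ much is known. The case of a Lipschitz optimal map is treated in
\cite{Gi1,LN}. Without regularity, Ford \cite{Fo} and Ruan \cite{Ru1} estimate
nearly optimal plans by their excess cost. H\"older dependence of the map on
the target was obtained in \cite{DM,LMe}, and the sharp exponent $1/3$ was
found in \cite{OA} for uniform sources on convex bodies, then by Ruan
\cite{Ru2} and by Wang and Wang \cite{WW2} for log-concave sources. For an
isotropic source and targets in a ball of radius $R$, the bound of \cite{WW2}
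reads $17\,d^{2/3}R^{2/3}W_2^{1/3}$. In that setting a constant growing with
$d$ cannot be avoided, even for the Gaussian source \cite{WW1}, so these
results give nothing in the limit $d\to\infty$. What does survive is the
estimate of the potentials in $L^2$, due to Letrouit and Manole \cite{LMa} and
to Ruan \cite{Ru2}; it does not control their gradients. On the Wiener space
itself, Sobolev estimates for the transport map were proved by Bogachev and
Kolesnikov \cite{BK2} and by Fang and Nolot \cite{FN} under differentiability
assumptions on the densities. We shall use only the size of the density, measured
by
$$
M_p(\nu)=\int\la^p\,d\nu\,,\qquad \la=1+\log^+L\,.
$$
Finiteness of $M_p(\nu)$ means that $L\in\LL\log^p\LL$.

Section \ref{prel} fixes the notations and the approximation scheme. Section
\ref{ineq} contains three inequalities, all independent of the dimension.

In Section \ref{uniq} we turn the uniqueness of $\ga$ into an inequality. For
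$\beta\in\Sigma(\rho,\nu)$ let
$$
\eps(\beta)=J(\beta)-d_H^2(\rho,\nu)\,,\qquad
\calE(\beta)=\int|y-T(x)|_H^2\,d\beta(x,y)\,.
$$
Theorem \ref{thm-uniq} bounds $\calE(\beta)$ by means of $\eps(\beta)$ for all
$\rho,\nu\ll\mu$ at finite distance. It thus holds under the exact hypotheses
of \cite[Theorem 4.1]{FU} and in the absolutely continuous case of
\cite[Theorem 6.1]{FU}; the uniqueness stated there is the case $\eps=0$.
For $\rho=\mu$ it gives
$$
\calE(\beta)\le C\left(\eps(\beta)+M_p(\nu)^{1/p}\eps(\beta)^{1-1/p}\right),
\qquad 1<p\le2\,.
$$
The overlap of $\rho$ with its displacement interpolants, on which the proof
rests, was used qualitatively by Gigli \cite{Gi2} and by Cavalletti and
Huesmann \cite{CH}. The auxiliary vector of the proof is a randomized form
of the resolvent which appears in Carlier's refinement of the Fenchel-Young
inequality \cite{Car}.

Section \ref{reg} concerns the potential. The implication
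``$L\in\LL\log\LL\Rightarrow\phi\in\DD_{2,1}$'' of \cite{FU} turns out to be the
first member of a scale:
$$
L\in\LL\log^p\LL\ \Longrightarrow\ \phi\in\DD_{2,p}\,,\qquad 1\le p<3/2\,.
$$
In Section \ref{stab} we deduce that, for $\rho=\mu$ and $1<p\le3/2$,
$$
\|T-T'\|_{L^2(\mu,H)}\le C\left(d_H(\nu,\nu')+
M_p(\nu)^{1/(2p)}\,d_H(\nu,\nu')^{1-1/p}\right),
$$
where $T'$ is the optimal map towards $\nu'$. Nothing is assumed about
$\nu'$, which may be singular. With $W=\R^d$ this is a stability estimate for
Brenier maps whose constant does not depend on $d$.

Finally, Section \ref{sharp} shows that none of these exponents can be raised
for any $p$. In particular the thresholds $p=2$ and $p=3/2$ are genuine, and a
bound on the entropy alone gives no uniform modulus of continuity. We do not
treat the singular sources allowed in \cite[Theorem 6.1]{FU}, and we do not
know whether the exponent $1/3$ improves for bounded $L$.

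\section{Preliminaries and notations}
\label{prel}

The letter $E$ stands for integration against $\mu$, and $\bP,\bE$ refer to
auxiliary probability spaces. We write $\|\cdot\|$ for the norms of $L^2(\mu)$
and $L^2(\mu,H)$, and drop the index from $|\cdot|_H$. The constants $c,C>0$
are universal, except for a dependence shown by a subscript.

Take an orthonormal basis $(e_i)$ of $H$ made of elements of $W^\star$ which
separate the points of $W$. The coordinates inject $W$ continuously into
$\R^{\mathbb N}$, send $\mu$ to the standard product Gaussian measure and $H$
onto $\ell^2$, and preserve the cost. The image is a Borel set invariant under
translations by $\ell^2$, so it carries all the measures considered below.
Hence we assume that $W=\R^{\mathbb N}$ and $H=\ell^2$. The case $W=\R^d$ is
included, by multiplying every measure by infinitely many Gaussian factors.
Let $\pi_n$ be the projection on the first $n$ coordinates, $V_n=\sigma(\pi_n)$,
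and let $P_t=e^{-t\calL}$ be the Ornstein-Uhlenbeck semigroup.

If $f=\sum_kf^{(k)}$ is the Wiener chaos expansion of $f$, the norm of
$\DD_{2,s}$ is given by $\|f\|_{2,s}^2=\sum_k(1+k)^s\|f^{(k)}\|^2$, and
$\|\nabla f\|^2=\sum_kk\|f^{(k)}\|^2$. For real $N>0$ we set
$$
t_f(N)=\sum_{k>N}k\|f^{(k)}\|^2\,.
$$
Let $X,Y$ be independent with law $\mu$ and $X_\theta=X\cos\theta+Y\sin\theta$.
By Mehler's formula,
\begin{equation}
\label{mehler}
\Delta_f(\theta):=\bE|\nabla f(X_\theta)-\nabla f(X_0)|^2
=2\sum_{k\ge1}(1-\cos^{k-1}\theta)\,k\|f^{(k)}\|^2\,.
\end{equation}

From \cite{FU} we use the existence and uniqueness theorem recalled above and
the Talagrand inequality $d_H^2(\mu,L\mu)\le2E[L\log L]\le2M_1(L\mu)$. We also use
the triangle inequality for $d_H$. The optimal map is always written
$T=I_W+\xi$, and $T_\tau=I_W+\tau\xi$.

A pair $\rho=K\mu$, $\nu=L\mu$ at finite distance is called \emph{smooth} if
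$K$ and $L$ are smooth, strictly positive functions of finitely many
coordinates, say of the first $n$. Then $T$ fixes the other coordinates, and
on $\R^n$ it is the gradient of a convex function $\frac12|x|^2+\phi$
\cite{Br,Mc1}. For smooth positive densities on the whole of $\R^n$ this
gradient is a smooth diffeomorphism \cite{Caf,CF}. Thus $I+\nabla^2\phi>0$
everywhere, and the change of variables formula gives
\begin{equation}
\label{MA}
\ell:=\log\frac{L\circ T}{K}
=(x,\xi)+\frac12|\xi|^2-\log\det(I+\nabla^2\phi)\,.
\end{equation}

To regularize a probability $\sigma$, let $\sigma_n$ be the image of
$\sigma\otimes\mu$ under
$$
(x,g)\mapsto\pi_n\left(e^{-1/n}x+\sqrt{1-e^{-2/n}}\,g\right)+g-\pi_ng\,.
$$
These maps converge pointwise to $x$ and contract $H$-distances for fixed $g$.
Hence $\sigma_n\to\sigma$ weakly, $\mu_n=\mu$ and
$d_H(\sigma_n,\sigma_n')\le d_H(\sigma,\sigma')$. The density of $\sigma_n$ is a
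smooth, strictly positive function of $n$ coordinates. If $\sigma=L\mu$, it
equals $L_n=P_{1/n}E[L|V_n]$, which tends to $L$ in $L^1(\mu)$.

\begin{lemma}
\label{cont}
Assume that $\rho_n\to\rho\ll\mu$ and $\nu_n\to\nu$ weakly, and that
$\limsup d_H(\rho_n,\nu_n)\le d_H(\rho,\nu)<\infty$. Then optimal plans
$\ga_n\in\Sigma(\rho_n,\nu_n)$ converge weakly to $\ga$. If $\rho_n=\rho=\mu$,
then also $\xi_n\to\xi$ in $L^2(\mu,H)$.
\end{lemma}

\begin{proof}
The sequence $(\ga_n)$ is tight and $J$ is lower semi-continuous. So every
cluster point is optimal, hence equal to $\ga$, and $J(\ga_n)\to J(\ga)$. Let
$\rho_n=\rho=\mu$. By Lusin's theorem, the weak convergence of
$(I_W\times T_n)\mu$ to $(I_W\times T)\mu$ forces $T_n\to T$ in probability.
Being bounded in $L^2(\mu,H)$, $\xi_n$ then converges weakly to $\xi$. Since
$\|\xi_n\|^2=J(\ga_n)\to\|\xi\|^2$, the convergence is strong.
\end{proof}

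The lemma applies to the regularized measures. In particular, for any $\nu$
with $d_H(\mu,\nu)<\infty$, the centered potentials $\phi_n$ of the smooth pairs
$(\mu,\nu_n)$ converge in $\DD_{2,1}$, by the Poincar\'e inequality. Their limit
$\phi$ satisfies $E\phi=0$ and $\xi=\nabla\phi$. We call it the potential of
$\nu$.

\section{Some inequalities}
\label{ineq}

The first inequality is the pointwise form of McCann's displacement convexity
\cite{Mc2}; compare \cite[Section 7]{FU}.

\begin{lemma}
\label{interp}
Let $\rho=K\mu$ and $\nu=L\mu$ be at finite distance and let $0<\tau<1$. For
every Borel function $g\ge0$,
$$
\int\frac{g\circ T_\tau}{K^{1-\tau}(L\circ T)^\tau}\,d\rho\le E[g]\,.
$$
\end{lemma}

\begin{proof}
For a smooth pair, $T_\tau$ is the gradient of a uniformly convex function on
$\R^n$, hence a diffeomorphism, and $E[g]=E[g\circ T_\tau\,e^{-\ell_\tau}]$ with
$$
\ell_\tau=\tau(x,\xi)+\frac{\tau^2}2|\xi|^2-\log\det(I+\tau\nabla^2\phi)\,.
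$$
This is a convex function of $\tau$ with $\ell_0=0$ and $\ell_1=\ell$.
Therefore $\ell_\tau\le\tau\ell$, which is the claim by (\ref{MA}).

In general we regularize. The law of $(x,y,K_n(x),L_n(y))$ under $\ga_n$
converges weakly to that of $(x,y,K(x),L(y))$ under $\ga$. Indeed
$\ga_n\to\ga$, and the densities $K_n,L_n$ converge in $L^1(\mu)$; so we may
replace $K_n,K$ by one continuous function, and $L_n,L$ by another, with an
error which is small in probability, uniformly for large $n$. For $g\ge0$
bounded and continuous, the function
$g((1-\tau)x+\tau y)\min(M,k^{\tau-1}l^{-\tau})$ is bounded and continuous on
$\{k,l>0\}$, and this set carries the limit law. Letting $n\to\infty$ and then
$M\to\infty$ gives the claim for such $g$. As it is an inequality between two
measures, it holds for all Borel $g\ge0$.
\end{proof}

The next lemma is a weighted version of the computation by which
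Cordero-Erausquin \cite{CE} proves the Talagrand inequality. Higher moments of
$\xi$ were studied by Bogachev and Kolesnikov \cite{BK1}. What matters here is
that the Hessian is controlled with the same weight.

\begin{lemma}
\label{weight}
Let $(\mu,\nu)$ be a smooth pair. Put $Q=1+\frac12|\xi|^2$ and let $h$ be the
Hilbert-Schmidt norm of $\nabla^2\phi$. If $\omega:[1,\infty)\to(0,\infty)$ is
non-decreasing and $\omega(t)/t$ is non-increasing, then
$$
E[\omega(Q)(Q+h)]\le72\int\la\,\omega(\la)\,d\nu\,.
$$
\end{lemma}

\begin{proof}
Replacing $\omega$ by $\min(\omega,M)$, we may assume it bounded. It is
Lipschitz, with $0\le t\omega'(t)\le\omega(t)$. Let $l_i>-1$ be the eigenvalues
of $\nabla^2\phi$. Since $l-\log(1+l)\ge l^2/(2+2|l|)$ and $|l_i|\le h$,
$$
D:=\sum_i\left(l_i-\log(1+l_i)\right)\ge\frac{h^2}{2(1+h)}\ge\frac{h-1}2\,,
$$
so that $Q+h\le2(Q+D)$. Put $\Lambda=\la\circ T\ge1$. As
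$\calL\phi=(x,\xi)-\sum_il_i$, the relation (\ref{MA}) gives
$Q+D\le\Lambda-\calL\phi$.

Take cut-off functions $\chi_r\in C_c^\infty(\R^n)$ with $0\le\chi_r\le1$,
$\chi_r\to1$ and $|\nabla\chi_r|\le1/r$. From $\nabla^2\phi\ge-I$ we get, almost
everywhere,
$$
(\nabla[\omega(Q)],\xi)=\omega'(Q)(\nabla^2\phi\,\xi,\xi)
\ge-2Q\omega'(Q)\ge-2\omega(Q)\,.
$$
An integration by parts then yields
$$
-E[\chi_r\omega(Q)\calL\phi]\le2E[\omega(Q)]+r^{-1}\|\omega\|_\infty E|\xi|\,.
$$
By Fatou's lemma, $E[\omega(Q)(Q+D)]\le3E[\omega(Q)\Lambda]$. Distinguishing the
cases $Q\ge6\Lambda$ and $Q<6\Lambda$, we see that
$$
\omega(Q)\Lambda\le\tfrac16\,\omega(Q)Q+6\,\omega(\Lambda)\Lambda\,.
$$
Since $E[\omega(Q)Q]$ is finite, it can be absorbed, and we obtain
$E[\omega(Q)(Q+D)]\le36E[\omega(\Lambda)\Lambda]$. It remains to use $T\mu=\nu$.
\end{proof}

\begin{corollary}
\label{moment}
If $\rho=\mu$, $1\le p\le2$ and $M_p(\nu)<\infty$, then
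$E|\xi|^{2p}\le CM_p(\nu)$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{weight} to $\nu_n$ with $\omega(t)=t^{p-1}$. The function
$t(1+\log^+t)^p$ is convex, so $M_p(\nu_n)\le M_p(\nu)$ by Jensen's inequality.
Conclude with Lemma \ref{cont} and Fatou's lemma.
\end{proof}

On $\R^n$ the last inequality of this section is the Gaussian case of a
theorem of \cite{LMa,Ru2}. We include a short proof for completeness.

\begin{lemma}
\label{contr}
If $\nu_0$ and $\nu_1$ are at finite distance from $\mu$, their potentials satisfy
$\|\phi_0-\phi_1\|\le d_H(\nu_0,\nu_1)$.
\end{lemma}

\begin{proof}
By regularization it is enough to treat absolutely continuous measures on
$\R^n$ with finite second moments. Let $(Y_0,Y_1)$ be an optimal coupling. The
law $\nu_t$ of $Y_t=(1-t)Y_0+tY_1$ is absolutely continuous \cite{Mc2}. Fix a
bounded $g$ with $Eg=0$, and for small $s\ge0$ put $\sigma_s=(1+sg)\mu$ and
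$w(s,t)=\frac12d_H^2(\sigma_s,\nu_t)$. Let $S_{s,t}$ be the optimal map from
$\nu_t$ to $\sigma_s$. The function $w(s,\cdot)$ is Lipschitz, and
$w(s,u)\le\frac12\bE|Y_u-S_{s,t}(Y_t)|^2$ with equality at $u=t$. Hence, for
almost every $t$,
$$
\partial_tw(s,t)=\bE\,(Y_t-S_{s,t}(Y_t),Y_1-Y_0)\,.
$$
The entropy $\Ent$ relative to $\mu$ is $1$-convex along generalized geodesics
\cite[Propositions 9.3.2 and 9.3.9]{AGS}. For $0<r<1$ this gives
$$
0\le\Ent\big(((1-r)S_{0,t}+rS_{s,t})\nu_t\big)
\le r\Ent(\sigma_s)-\frac{r(1-r)}2\int|S_{s,t}-S_{0,t}|^2d\nu_t\,.
$$
Dividing by $r$ and letting $r\to0$, we bound the last integral by
$2\Ent(\sigma_s)=s^2\|g\|^2+O(s^3)$. Integration in $t$ now gives
\begin{equation}
\label{four}
|w(s,1)-w(0,1)-w(s,0)+w(0,0)|\le\left(s\|g\|+o(s)\right)d_H(\nu_0,\nu_1)\,.
\end{equation}
For $i=0,1$ let $I+\nabla\phi_{s,i}$, with $E\phi_{s,i}=0$, be the optimal map
from $\sigma_s$ to $\nu_i$. Testing each of the two dual Kantorovitch problems
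with the solution of the other, we get
$$
-sE[g\phi_i]\le w(s,i)-w(0,i)\le-sE[g\phi_{s,i}]\,.
$$
Moreover $\phi_{s,i}$ is the potential of $(I+\nabla\phi_{s,i})\mu$, whose
density with respect to $\nu_i$ tends uniformly to $1$ as $s\to0$. By Lemma
\ref{cont}, $\phi_{s,i}\to\phi_i$ in $L^2(\mu)$. Dividing (\ref{four}) by $s$,
we find $|E[g(\phi_1-\phi_0)]|\le\|g\|\,d_H(\nu_0,\nu_1)$, and the lemma follows.
\end{proof}

\section{Quantitative uniqueness of the optimal plan}
\label{uniq}

We begin with an exchange argument, in which the Gaussian structure plays no
role.

\begin{lemma}
\label{exch}
Let $T=I_W+\xi$ be an optimal map from $\rho$ to $\nu$, with
$d=d_H(\rho,\nu)<\infty$. Let $0<\tau\le1/2$, and let $f:W\to[0,1]$ be a Borel
function such that $T_\tau(f\rho)\le\rho$. Then, for every
$\beta\in\Sigma(\rho,\nu)$,
$$
\calE(\beta)\le\frac{3\eps(\beta)}\tau+8\tau d^2+4\int(1-f)|\xi|^2d\rho\,.
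$$
\end{lemma}

\begin{proof}
We may assume that $\eps=\eps(\beta)$ is finite. On some probability space take
an event $A$ and a random variable $V$, defined on $A$, with
$\bP(A,V\in\cdot)=f\rho$. On $A$ put $X=T_\tau(V)$ and $Z=\xi(V)$. On $A^c$ put
$Z=0$ and choose $X$ so that $\bP(A^c,X\in\cdot)=\rho-T_\tau(f\rho)$. Then $X$
has law $\rho$ and $\bE|Z|^2=\int f|\xi|^2d\rho$. Enlarging the space, choose $Y$
such that $(X,Y)$ has law $\beta$, and set $\eta=Y-X$.

From $\beta+\ga$ remove the laws on $A$ of $(X,Y)$ and $(V,TV)$, which are
dominated by $\beta$ and $\ga$ respectively. Then add the laws on $A$ of $(V,Y)$
and $(X,TV)$. The result is a positive measure with marginals $2\rho$ and
$2\nu$, so its cost is at least $2d^2$. On $A$ we have $Y-V=\eta+\tau Z$ and
$TV-X=(1-\tau)Z$. Consequently
\begin{align*}
0&\le\eps+\bE\left[|\eta+\tau Z|^2+(1-\tau)^2|Z|^2-|\eta|^2-|Z|^2\right]\\
&=\eps+2\tau\,\bE(\eta,Z)-2\tau(1-\tau)\bE|Z|^2\,.
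\end{align*}
Since $\bE|\eta|^2=d^2+\eps$, it follows that
\begin{align*}
\bE|\eta-Z|^2&\le d^2+\eps+\frac\eps\tau-(1-2\tau)\bE|Z|^2\\
&\le\frac{3\eps}{2\tau}+2\tau d^2+\int(1-f)|\xi|^2d\rho\,.
\end{align*}
The pair $(X,Z)$ was built independently of $\beta$. The same inequality for
$\beta=\ga$ therefore bounds $\bE|\xi(X)-Z|^2$ by the last two terms. We conclude with
$\calE(\beta)\le2\bE|\eta-Z|^2+2\bE|\xi(X)-Z|^2$.
\end{proof}

\begin{theorem}
\label{thm-uniq}
Let $\rho=K\mu$ and $\nu=L\mu$ be any two probabilities with
$d_H(\rho,\nu)<\infty$, and define
$$
\Theta(\tau)=\int|x-y|^2
\left(1-\frac{K((1-\tau)x+\tau y)}{K(x)^{1-\tau}L(y)^\tau}\right)^+d\ga(x,y)\,.
$$
Then $\Theta(\tau)\to0$ as $\tau\to0$, and for every $\beta\in\Sigma(\rho,\nu)$
and $0<\tau\le1/2$,
\begin{equation}
\label{main1}
\calE(\beta)\le\frac{3\eps(\beta)}\tau+8\tau\,d_H^2(\rho,\nu)+4\Theta(\tau)\,.
\end{equation}
If $\rho=\mu$, then
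$\Theta(\tau)\le\int|x-y|^2\min(1,\tau\log^+L(y))\,d\ga(x,y)$.
\end{theorem}

\begin{proof}
Take
$$
f=\min\left(1,\frac{K\circ T_\tau}{K^{1-\tau}(L\circ T)^\tau}\right).
$$
Lemma \ref{interp}, applied to $gK$, gives
$\int g\circ T_\tau\,f\,d\rho\le\int g\,d\rho$ for all $g\ge0$. Hence Lemma
\ref{exch} applies and proves (\ref{main1}). The last assertion follows from
$(1-L^{-\tau})^+\le\min(1,\tau\log^+L)$.

The functions $K$ and $L\circ T$ are positive and finite $\rho$-almost surely.
To prove that $\Theta(\tau)\to0$ it thus suffices, by dominated convergence, to
show that $K\circ T_\tau\to K$ in $\rho$-probability. Let
$A_M=\{K\le M,\ L\circ T\le M\}$. Then $1_{A_M}\rho\le M\mu$, and
$T_\tau(1_{A_M}\rho)\le M\mu$ by Lemma \ref{interp}. For any bounded continuous
$K'$ we deduce
$$
\limsup_{\tau\to0}\int_{A_M}|K\circ T_\tau-K|\,d\rho\le2M\,E|K-K'|\,.
$$
The right side can be made arbitrarily small, and $\rho(A_M)\to1$.
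\end{proof}

\begin{corollary}
\label{cor-uniq}
Let $\rho=K\mu$ with $\kappa^{-1}\le K\le\kappa$, let $1<p\le2$ and
$M_p(\nu)<\infty$. For every $\beta\in\Sigma(\rho,\nu)$,
$$
\calE(\beta)\le C_\kappa\left(\eps(\beta)+M_p(\nu)^{1/p}\eps(\beta)^{1-1/p}\right).
$$
\end{corollary}

\begin{proof}
Write $M=M_p(\nu)$ and $\eps=\eps(\beta)$, which we may assume positive. First let
$\rho=\mu$. By H\"older's inequality and Corollary \ref{moment},
$$
\Theta(\tau)\le\tau^{p-1}E\left[|\xi|^2(\la\circ T)^{p-1}\right]\le C\tau^{p-1}M\,.
$$
Also $\tau d_H^2(\mu,\nu)\le2\tau^{p-1}M$. It remains to take
$\tau=\frac12\min(1,(\eps/M)^{1/p})$ in (\ref{main1}).

For general $K$, the plan $(I_W\times T)\mu$ is dominated by $\kappa\ga$. It is
therefore optimal between its marginals, since otherwise $\ga$ could be improved.
Its second marginal $\tilde\nu$ is dominated by $\kappa\nu$, whence
$M_p(\tilde\nu)\le\kappa(1+\log\kappa)^pM$. The measure
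$$
\tilde\beta=\kappa^{-1}\beta+(I_W\times T)\big((1-K/\kappa)\mu\big)
$$
belongs to $\Sigma(\mu,\tilde\nu)$, with $\eps(\tilde\beta)=\eps/\kappa$ and
$\calE(\tilde\beta)=\calE(\beta)/\kappa$. The first case applies to it.
\end{proof}

\section{Fractional regularity of the potential}
\label{reg}

From now on the source is $\mu$, unless the contrary is stated. For
$L\in\LL\log\LL$ and $N>0$ define
$$
\Omega(N)=\int\la\,\min\left(1,\sqrt{\la/N}\right)d\nu\,.
$$
This function tends to zero at infinity, equals $M_1(\nu)$ on $(0,1]$, and
$\sqrt N\,\Omega(N)$ is non-decreasing. Moreover
\begin{equation}
\label{omega}
\Omega(N)\le M_p(\nu)N^{1-p}\qquad\text{for }1\le p\le3/2\,.
\end{equation}

\begin{theorem}
\label{thm-reg}
Let $\nu=L\mu$ with $L\in\LL\log\LL$, and let $\phi$ be its potential. Then
\begin{equation}
\label{main2}
t_\phi(N)\le C\,\Omega(N)\qquad\text{for all }N>0\,.
\end{equation}
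If $1\le p<3/2$ and $L\in\LL\log^p\LL$, then $\phi\in\DD_{2,p}$ and
$$
\|\phi\|_{2,p}^2\le\frac{C}{3-2p}\,M_p(\nu)\,.
$$
\end{theorem}

\begin{proof}
For $N<1$, (\ref{main2}) follows from the Talagrand inequality. Let $N\ge1$,
$R=\sqrt N$ and $\theta=1/R$. If $k>N$, then $(k-1)\theta^2\ge1/2$, so
$\cos^{k-1}\theta\le e^{-1/4}$. By (\ref{mehler}),
$t_\phi(N)\le C\Delta_\phi(\theta)$.

Suppose first that the pair $(\mu,\nu)$ is smooth. Fix a smooth function
$\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
Put $\xi_R=\zeta(|\xi|/R)\xi$ and $F=|\xi_R|\,\xi_R$. The map
$z\mapsto\zeta(|z|/R)^2|z|z$ is $C^1$, and its derivative has operator norm at
most $C|z|1_{\{|z|\le2R\}}$. Hence the Hilbert-Schmidt norm of $\nabla F$ satisfies
$$
\|\nabla F\|_{HS}\le C\,|\xi|\,h\,1_{\{|\xi|\le2R\}}\,.
$$
For any two vectors $z,z'$ we have
$$
(|z|z-|z'|z',z-z')=\frac{|z|+|z'|}2\left(|z-z'|^2+(|z|-|z'|)^2\right)
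\ge\frac{|z-z'|^3}2\,,
$$
so that $|z-z'|^2\le2\big||z|z-|z'|z'\big|$. Therefore
$$
\Delta_\phi(\theta)\le4\,\bE|F(X_\theta)-F(X_0)|
+8E\left[|\xi|^21_{\{|\xi|>R\}}\right].
$$
We estimate the first term by the rotation argument of Maurey and Pisier
\cite{Pi}. For each $s$, the vectors $X_s$ and $\dot X_s=dX_s/ds$ are independent
and standard Gaussian, whence
$$
\bE|F(X_\theta)-F(X_0)|\le\int_0^\theta\bE|\nabla F(X_s)\dot X_s|\,ds
\le\theta\,E\|\nabla F\|_{HS}\,.
$$
Let $\omega(t)=\min(1,\sqrt{t/N})$. Then
$\theta|\xi|1_{\{|\xi|\le2R\}}\le2\omega(Q)$ and
$|\xi|^21_{\{|\xi|>R\}}\le3Q\omega(Q)$. Lemma \ref{weight} gives
$$
\Delta_\phi(\theta)\le CE[\omega(Q)(Q+h)]\le C\,\Omega(N)\,.
$$

In general we apply this to $\nu_n$ and use $\phi_n\to\phi$ in $\DD_{2,1}$. By
Jensen's inequality, $L_n(1+\log^+L_n)\le P_{1/n}E[L\la|V_n]$, and the right
side converges in $L^1(\mu)$. The left side is thus uniformly integrable. Since
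$L_n\to L$ in probability, the quantities $\Omega(N)$ of the measures $\nu_n$
converge to that of $\nu$. This proves (\ref{main2}).

For $p=1$ the second assertion is the Talagrand inequality. For $1<p<3/2$ we have
$$
\sum_kk^p\|\phi^{(k)}\|^2=\|\nabla\phi\|^2+(p-1)\int_1^\infty N^{p-2}t_\phi(N)\,dN
$$
and
$$
(p-1)\int_1^\infty N^{p-2}\min\left(1,\sqrt{\la/N}\right)dN
\le\left(1+\frac{p-1}{3/2-p}\right)\la^{p-1}=\frac{\la^{p-1}}{3-2p}\,.
$$
Fubini's theorem and (\ref{main2}) complete the proof.
\end{proof}

\begin{remark}
At $p=3/2$, (\ref{main2}) gives the Besov-type bound
$t_\phi(N)\le CM_{3/2}(\nu)N^{-1/2}$. The theorem also holds, with constants
$C_\kappa$, for a source $K\mu$ with $\kappa^{-1}\le K\le\kappa$. Indeed, as seen
in the proof of Corollary \ref{cor-uniq}, $T$ is then the optimal map from $\mu$
to a measure dominated by $\kappa\nu$.
\end{remark}

\section{Stability of the transport map}
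\label{stab}

\begin{theorem}
\label{thm-stab}
Let $\nu=L\mu$ with $L\in\LL\log\LL$, and let $\nu'$ be any probability with
$b=d_H(\nu,\nu')<\infty$. The optimal maps $T$ and $T'$ from $\mu$ to $\nu$ and
$\nu'$ satisfy
\begin{equation}
\label{main3}
\|T-T'\|^2\le C\left(Nb^2+\Omega(N)\right)\qquad\text{for all }N\ge1\,,
\end{equation}
where $\Omega$ depends only on $\nu$. If $1<p\le3/2$, then
$$
\|T-T'\|\le C\left(b+M_p(\nu)^{1/(2p)}\,b^{1-1/p}\right).
$$
\end{theorem}

\begin{proof}
Let $\phi,\phi'$ be the two potentials and $a=\|\nabla\phi-\nabla\phi'\|$. By
Theorem \ref{thm-reg} and the monotonicity of $\sqrt s\,\Omega(s)$,
$$
S^2:=\sum_kk\min(k,N)\|\phi^{(k)}\|^2=\int_0^Nt_\phi(s)\,ds
\le C\,\Omega(N)\int_0^N\sqrt{N/s}\,ds\le CN\Omega(N)\,.
$$
In particular $\|\nabla\phi\|\le S$. The triangle inequality for $d_H$ gives
$\|\nabla\phi'\|\le\|\nabla\phi\|+b$, so
$\|\nabla\phi'\|^2-\|\nabla\phi\|^2\le b^2+2bS$. Next we split the chaos
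expansion at $N$ and use Lemma \ref{contr} for the lower part:
\begin{align*}
E(\nabla\phi,\nabla\phi-\nabla\phi')
&=\sum_kk\,E\left[\phi^{(k)}(\phi-\phi')^{(k)}\right]\\
&\le S\|\phi-\phi'\|+a\sqrt{t_\phi(N)}\le Sb+a\sqrt{t_\phi(N)}\,.
\end{align*}
Hence
\begin{align*}
a^2&=\|\nabla\phi'\|^2-\|\nabla\phi\|^2+2E(\nabla\phi,\nabla\phi-\nabla\phi')\\
&\le b^2+4bS+2a\sqrt{t_\phi(N)}\,.
\end{align*}
It follows that $a^2\le2b^2+8bS+4t_\phi(N)$, which implies (\ref{main3}). For the
second assertion we may assume $b>0$ and $M_p(\nu)<\infty$; we use (\ref{omega})
with $N=\max(1,(M_p(\nu)/b^2)^{1/p})$.
\end{proof}

\begin{remark}
For other sources, Section \ref{uniq} gives a weaker form of stability. Let
$\rho,\nu\ll\mu$, $d=d_H(\rho,\nu)<\infty$ and $b=d_H(\nu,\nu')<\infty$. Gluing the
optimal plan from $\rho$ to $\nu'$ with an optimal plan from $\nu'$ to $\nu$
produces a plan $\beta\in\Sigma(\rho,\nu)$ such that
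$$
\eps(\beta)\le4b(d+b)\,,\qquad
\|T-T'\|_{L^2(\rho,H)}\le b+\calE(\beta)^{1/2}\,.
$$
Under the hypotheses of Corollary \ref{cor-uniq} with $p=2$, this yields the
exponent $1/4$.
\end{remark}

\section{Optimality of the exponents}
\label{sharp}

In this section $W$ is infinite dimensional and the source is $\mu$. The first
example below is a maximum of many affine functions; such maxima serve in
\cite{WW1} to force a dependence on the dimension. The third is an absolutely
continuous modification of the three-atom example of \cite{OA}.

\begin{theorem}
\label{thm-sharp}
Let $p\ge1$. There are $c_p,C_p>0$ such that the first two assertions below hold
for all small enough $\delta>0$.
\begin{enumerate}
\item[i)] There are $\nu$ with $M_p(\nu)\le C_p$ and $\beta\in\Sigma(\mu,\nu)$ with
$$
\eps(\beta)\le\delta\,,\qquad\calE(\beta)\ge c_p\,\delta^{\min(1/2,\,1-1/p)}\,.
$$
\item[ii)] There are $\nu,\nu'$ with $M_p(\nu),M_p(\nu')\le C_p$ and
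$$
d_H(\nu,\nu')\le\delta\,,\qquad\|T-T'\|\ge c_p\,\delta^{\min(1/3,\,1-1/p)}\,.
$$
\item[iii)] There is $L\in\LL\log^p\LL$ whose potential belongs to no $\DD_{2,s}$
with $s>p$. There is $L\in\bigcap_{r<\infty}L^r(\mu)$ whose potential is not in
$\DD_{2,3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of the three basic examples is a map $T=\nabla\Phi$, where $\Phi$ is a convex
function of finitely many coordinates, extended by the identity on the others. It
is optimal from $\mu$ to $\nu=T\mu$. Each $\Phi$ is smooth with a positive definite
Hessian on an open set of full measure. By convexity $T$ is injective on that set,
so $\nu=L\mu$ and $\ell=\log L\circ T$ is given by (\ref{MA}). Note that
$M_p(\nu)=E(1+\ell^+)^p$.

Let $U$ be the reflection in a coordinate $x_j$, and $T_j$ the corresponding
component of $T$. The optimal map towards $\nu'=U\nu$ is $T'=UTU$, and
$M_p(\nu')=M_p(\nu)$. For a $U$-invariant set $B$, the map $\sigma_B$ equal to $U$
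on $B$ and to the identity elsewhere preserves $\mu$. If $T=T'$ almost surely
outside $B$, the coupling $(T,T'\circ\sigma_B)$ shows that
\begin{equation}
\label{r1}
d_H^2(\nu,\nu')\le4E[1_BT_j^2]\,.
\end{equation}
For any $U$-invariant $B$, the law $\beta_B$ of $(\sigma_B,T)$ belongs to
$\Sigma(\mu,\nu)$, and
\begin{equation}
\label{r2}
\eps(\beta_B)=4E[1_Bx_jT_j]\,,\qquad\calE(\beta_B)=E\left[1_B|T\circ U-T|^2\right].
\end{equation}

\medskip\noindent
\emph{First example: the exponent $1-1/p$.}
Let $R\ge1$, $q=\mu\{x_1>R\}\le e^{-R^2/2}$, and let $n\ge1$ be an integer with
$m:=nq\le1/2$. On the coordinates $x_0,\dots,x_n$ put
$$
G=R\Big(\max_{1\le j\le n}x_j-R\Big)\,,\qquad\phi=(G+x_0)^+\,,\qquad
\Phi=\tfrac12|x|^2+\phi\,.
$$
The Gaussian tail function is log-concave, and its logarithmic derivative at $R$
equals $-\alpha R$ with $1\le\alpha\le1+R^{-2}\le2$. A union bound therefore gives
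$$
\mu\{G>z\}\le me^{-\alpha z}\qquad\text{for all }z\in\R\,.
$$
Since $\mu\{G>0\}\ge1-e^{-m}$, we get $m/3\le\mu\{0<G<1\}\le m$. Conditioning on
$x_0$, we also get $\mu\{\phi>t\}\le e^2me^{-t}$ for $t\ge0$.

Almost surely on $\{\phi>0\}$ we have $\xi=e_0+Re_j$, where $j$ is the maximizing
index, and $0\le\ell=\phi+R^2+\frac12(R^2+1)\le\phi+2R^2$. Elsewhere $\xi=0$ and
$\ell=0$. Consequently
\begin{equation}
\label{ex1}
E[\ell^p]\le C_p\,mR^{2p}\,,\qquad\|\phi\|^2\le Cm\,,\qquad
c\,mR^2\le\|\nabla\phi\|^2\le CmR^2\,.
\end{equation}
Let $U$ reflect $x_0$. Outside $B_1=\{G>-|x_0|\}$ both $T$ and $T'$ are almost surely
the identity. By (\ref{r1}),
$$
d_H^2(\nu,\nu')\le4m\,E\left[e^{2|x_0|}(1+|x_0|)^2\right]\le Cm\,.
$$
The set $B_2=\{0<G<1<|x_0|<2\}$ has measure between $cm$ and $m$. For $x\in B_2$,
exactly one of $x$ and $Ux$ lies in $\{\phi>0\}$, so $|Tx-T'x|\ge R$ and
$|TUx-Tx|\ge R$. Together with (\ref{r2}), this gives
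$$
\|T-T'\|^2\ge c\,mR^2\,,\qquad\calE(\beta_{B_2})\ge c\,mR^2\,,\qquad
\eps(\beta_{B_2})\le24m\,.
$$
For large $R$ we can choose $n$ so that $\frac12R^{-2p}\le m\le R^{-2p}$. Then
$M_p(\nu)\le C_p$ and $mR^2\ge\frac12m^{1-1/p}$. This proves i) for $p\le2$ and ii)
for $p\le3/2$.

For iii), repeat the construction on disjoint blocks of coordinates, indexed by the
large integers $i$, with $R_i=e^i$ and
$\frac12(iR_i)^{-2p}\le m_i\le(iR_i)^{-2p}$. Denote the corresponding functions by
$\phi_i,\ell_i$. By (\ref{ex1}), $\sum_i\|\nabla\phi_i\|^2<\infty$ and
$\sum_i\|\ell_i\|_{L^p}<\infty$. The function $\phi=\sum_i(\phi_i-E\phi_i)$ is the
potential of the product $\nu$ of the targets, because $I_W+\nabla\phi$ is optimal
on each block. By Minkowski's inequality, the partial products of the densities
form a martingale bounded in $\LL\log^p\LL$. Hence $\nu=L\mu$ with
$L\in\LL\log^p\LL$. For $s>p$, conditioning on the $i$-th block contracts the norm
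of $\DD_{2,s}$, and H\"older's inequality on the chaos expansion gives
$$
\|\phi\|_{2,s}^2\ge\frac{\|\nabla\phi_i\|^{2s}}{\|\phi_i\|^{2s-2}}
\ge c_s\,m_iR_i^{2s}\longrightarrow\infty\,.
$$

\medskip\noindent
\emph{Second example: the exponents $1/2$ and $3/2$.}
Take $\phi=|x_1|$. Then $\ell=|x_1|+\frac12$, and
$E[L^r]=E[e^{(r-1)\ell}]<\infty$ for all $r>1$. Let $U$ reflect $x_1$ and
$B=\{|x_1|<u\}$ with $u\le1$. By (\ref{r2}), $\eps(\beta_B)\le Cu^2$ and
$\calE(\beta_B)\ge cu$. This proves i) for $p\ge2$.

The first coordinates of $X_0$ and $X_\theta$ have opposite signs with probability
$\theta/\pi$, so $\Delta_\phi(\theta)=4\theta/\pi$. On the other hand, for
$0<\theta\le1$ the ratio $(1-\cos^{k-1}\theta)/\theta$ is at most $\sqrt k$, and it
tends to zero with $\theta$. By (\ref{mehler}) and dominated convergence, every
$f\in\DD_{2,3/2}$ satisfies $\Delta_f(\theta)=o(\theta)$. Hence
$\phi\notin\DD_{2,3/2}$, which completes iii).

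\medskip\noindent
\emph{Third example: the exponent $1/3$.}
On $\R^2$ put $r_\pm=|x\pm2e_2|$ and, for $0<u\le1$,
$$
\Phi(x)=r_++r_-+\max\left(|x_1|,\ u|x_2|,\ \frac u2(1+x_2)\right).
$$
Then $|T|\le3$. Almost everywhere the Hessian of $\Phi$ is that of $r_++r_-$, with
determinant $16x_1^2/(r_+r_-)^3$. It follows that
$$
\ell\le\frac92+6\log(2+|x|)-\log(16x_1^2)\,,
$$
so $M_p(\nu)\le C_p$ for every $p$, uniformly in $u$.

Let $U$ reflect $x_2$. The functions $\Phi$ and $\Phi\circ U$ agree outside
$B=\{|x_1|\le u,\ |x_2|\le1\}$. On $B$, both $(2+x_2)/r_+$ and $(2-x_2)/r_-$ lie in
$[1-x_1^2/2,1]$, and their difference is $\partial_2(r_++r_-)$. Hence $|T_2|\le2u$
on $B$, and (\ref{r1}) gives $d_H^2(\nu,\nu')\le Cu^3$. On the set
$$
\left\{\tfrac13<x_2<1\,,\ ux_2<x_1<\tfrac u2(1+x_2)\right\},
$$
of area $u/9$, the maximum equals $\frac u2(1+x_2)$ for $\Phi$ and $x_1$ for
$\Phi\circ U$. There the first components of $T$ and $T'$ differ by $1$, so
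$\|T-T'\|^2\ge cu$. This proves ii) for $p\ge3/2$.
\end{proof}

\begin{remark}
For $p=1$ the lower bounds in i) and ii) do not tend to zero with $\delta$. Thus a
bound on the entropy of the targets gives no uniform modulus in Theorems
\ref{thm-uniq} and \ref{thm-stab}. By (\ref{main3}), uniform integrability of
$L\log L$ does give one for the maps. By iii), the space $\DD_{2,1}$ of \cite{FU}
is the best one on this scale under the sole hypothesis $L\in\LL\log\LL$.
\end{remark}

\end{document}
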